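\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{as}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{Sharp Recovery Guarantees for Correlation Clustering\\ with Asymmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Node Features Model (NFM) of Majmudar and Vavasis generates signed graphs whose clusters may contain negative edges. They proved that a semidefinite program (SDP) with an $\ell_2$ constraint on the diagonal has an optimal solution supported exactly on the clusters, if each cluster is very close to rank one and contains suitable nodes that touch no negative edge. We remove the second hypothesis, raise the tolerated deviation from rank one from $2/45$ to the optimal constant $1/2$, and prove that the solution is unique. We then drop all deterministic hypotheses. For every Dirichlet feature distribution with $k\ge3$ clusters, with probability tending to one, the support of every optimal solution has exactly $k$ non-trivial connected components, each containing all strong nodes of one cluster. This proves their recovery conjecture with the rounding step replaced by connected components. We locate the threshold at which these components are exactly the clusters, which disproves their conjecture that exact recovery is impossible. The strong nodes remain recoverable when an adversary perturbs every row of the input by a small constant times $n$ in $\ell_1$-norm.
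\end{abstract}

\section{Introduction}

Consider $n$ objects together with a real weight for each pair, positive if the two objects look alike and negative if they do not. Correlation Clustering \cite{BBC} seeks a partition that agrees with these weights as much as possible, and it is not told how many parts to use. The problem is NP-hard. One response is approximation; see \cite{Swamy} for an SDP-based algorithm and \cite{GS} for recent progress. Another is to assume that the weights come from a generative model and to ask when a convex relaxation finds the planted clusters. This work is of the second kind.

Mathieu and Schudy \cite{MS} and Makarychev, Makarychev and Vijayaraghavan \cite{MMV} analyze SDP relaxations in semi-random models. Chen et al.\ \cite{CJSX} treat partially observed planted partitions. Jalali and Srebro \cite{JS} prove exact recovery for a max-norm relaxation on binary inputs under a bound on the disagreements at each node, and they round fractional solutions by single linkage. These results concern other programs and other models of noise.

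The closest work is that of Majmudar and Vavasis \cite{MV}. They introduce the NFM, in which the weights are determined by latent feature vectors, and the program (\ref{pnd}) below. Their main theorem \cite[Theorem 4.1]{MV} gives deterministic conditions under which some optimal solution is positive exactly within the clusters. One of the conditions fails in most of their experiments, and they leave recovery on random instances as a conjecture. We know of no later improvement of their theorem.

We improve it in two ways. Theorem \ref{det} obtains a stronger conclusion from a single weaker hypothesis, whose constant is best possible. Theorems \ref{comp}--\ref{robust} give guarantees for Dirichlet features that need no hypothesis on the instance.

The proof of Theorem \ref{det} keeps two ideas from \cite{MV}: solving $Wr=r^{\circ3}$ with Brouwer's theorem, and using $\Diag(r^{\circ2})-W$ as a certificate. Certificates built from an implicitly defined solution also appear in \cite{BBS}. What is new is the control of the fixed point and the proof that the certificate is positive semidefinite. The probabilistic theorems use no certificate. They compare rows of an arbitrary optimal solution along a partial order on the feature vectors.

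\textbf{Notation}: We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, $e_j$ for a standard basis vector, $\Delta^{k-1}$ for the unit simplex in $\mathbb R^k$, and $\norm{\cdot}$ for the Euclidean norm. The vector $x^{\circ p}$ is an entrywise power, and $a_+=\max(a,0)$. The diagonal of $X$ is the vector $\diag(X)$, and $\Diag(x)$ is the diagonal matrix with diagonal $x$. The submatrix with rows $A$ and columns $B$ is $X(A,B)$. We write $X\ge0$ for entrywise non-negativity and $X\succeq0$ for positive semidefiniteness. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

\section{Problem Formulation}

\subsection{Node Features Model (NFM)}

Let $g(p)=\log(p/(1-p))$. This function is increasing, with $g(1/2)=0$ and $g'\ge4$.

\begin{defn}[NFM \cite{MV}]
Draw $\theta^1,\dots,\theta^n$ independently from a distribution on $\Delta^{k-1}$. Put $W_{ii}=0$ and $W_{il}=g(\theta^i\cdot\theta^l)$ for $i\ne l$. With $C_j=\{x\in\Delta^{k-1}:x_j>1/2\}$, cluster $j$ is $V_j=\{i:\theta^i\in C_j\}$. Its strong nodes form the set $V_j^{strong}=\{i:\theta^i_j\ge1/\sqrt2\}$. Nodes in no cluster are called stray.
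\end{defn}

We assume that all weights are finite, as they are almost surely for Dirichlet features. Two distinct nodes form a \emph{cross pair} if no cluster contains both. Edges at a stray node have non-positive weight, since $x\cdot y\le\max_jx_j$. Edges between different clusters have negative weight, since for $x_j>1/2>y_j$ we have
\[
x\cdot y\le x_jy_j+(1-x_j)(1-y_j)<1/2 .
\]
For $k\ge3$, edges inside a cluster can have either sign. We let $V_j^+$ be the set of nodes of $V_j$ that have at least one positive edge.

\subsection{The Program and Its Known Guarantee}\label{known}

The program of \cite{MV} is
\begin{equation}\label{pnd}\tag{P-ND}
\max_X\ \langle W,X\rangle\quad\text{s.t.}\quad X\ge0,\quad X\succeq0,\quad\norm{\diag(X)}\le1 .
\end{equation}
Assumption 4.1 of \cite{MV} asks that each block $W(V_j,V_j)$ equal $qq^T-\Diag(q^{\circ2})+N$ for some positive vector $q$, subject to three conditions. Here $Q=\sum_lq_l^{4/3}$, and $U$ is the set of nodes that touch a negative edge of the block.
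\begin{itemize}
\item[(A1)] Every $i$ satisfies $q_i^{4/3}\le Q/45$.
\item[(A2)] Some $S\subseteq V_j\setminus U$ satisfies $|S|q_s^{1/3}W_{us}\ge6\sum_{u'\in U}q_{u'}^{1/3}(-W_{uu'})_+$ for all $u\in U$ and $s\in S$. (The set $S$ is understood to be non-empty.)
\item[(A3)] Row $i$ of $N$ has Euclidean norm at most $q_iQ/(45\norm{q^{\circ1/3}})$, for every $i$.
\end{itemize}
Under these conditions, \cite[Theorem 4.1]{MV} states that (\ref{pnd}) has an optimal solution $X^*$ with $X^*_{il}>0$ exactly when $i$ and $l$ lie in a common cluster. We study the following question.
\begin{center}
\textit{How much noise does (\ref{pnd}) tolerate, and what does it recover on a typical NFM instance?}
\end{center}

\subsection{Optimality Conditions}

Let $W$ be any symmetric matrix with zero diagonal. A \emph{scaled solution} for $W$ is a maximizer of
\[
F(X)=\langle W,X\rangle-\tfrac12\norm{\diag(X)}^2\qquad\text{over }X\ge0,\ X\succeq0 .
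\]
Suppose $W$ has a positive entry $W_{il}$. Then the optimal value $\lambda$ of (\ref{pnd}) is positive, as the feasible matrix $(e_i+e_l)(e_i+e_l)^T/\sqrt2$ shows. If $X'$ is feasible with $\norm{\diag(X')}=1$ and $t\ge0$, then
\[
F(tX')=t\langle W,X'\rangle-t^2/2\le\lambda^2/2,
\]
with equality exactly when $t=\lambda$ and $X'$ is optimal. So the scaled solutions are the matrices $X=\lambda X^*$ with $X^*$ optimal for (\ref{pnd}), and $\lambda=\norm{\diag(X)}$.

\begin{lemma}\label{opt}
Let $X$ be a scaled solution for $W$. Put $d=\diag(X)$, and choose vectors $v_i$ with $X_{il}=v_i\cdot v_l$.
\begin{itemize}
\item[(a)] For all $i,z$ we have $d_iX_{iz}\ge(WX)_{iz}$. Equality holds if $X_{il}>0$ for every $l$ with $X_{zl}>0$. In particular, $d_i^2=(WX)_{ii}$.
\item[(b)] The vector $d_iv_i$ is the Euclidean projection of $\sum_lW_{il}v_l$ onto the convex cone generated by $v_1,\dots,v_n$.
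\item[(c)] For all $y\ge0$ we have $y^TWy\le\sum_id_iy_i^2$. Moreover, $d_i>0$ if and only if row $i$ of $W$ has a positive entry.
\item[(d)] For any partition of $[n]$, the sum of $W_{il}X_{il}$ over pairs in different parts is non-negative.
\item[(e)] If $W$ comes from the NFM, then $X_{il}=0$ unless $i,l\in V_j^+$ for some $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Replace $v_i$ by $v_i+tv_z$. The Gram matrix stays non-negative for $t\ge0$. Under the extra hypothesis it also does so for negative $t$ close to $0$. The derivative of $F$ at $t=0$ is $2(WX)_{iz}-2d_iX_{iz}$.

(b) The vector $d_iv_i$ lies in the cone. By (a), the residual $\sum_lW_{il}v_l-d_iv_i$ is orthogonal to it and has a non-positive inner product with every generator. These properties characterize the projection.

(c) The inequality follows by differentiating $F(X+tyy^T)$ at $t=0$. If $W_{il}>0$, it gives $2tW_{il}\le d_i+t^2d_l$ for all $t>0$, so $d_i>0$. If row $i$ has no positive entry, then $d_i^2=(WX)_{ii}\le0$.

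(d) Setting the entries between different parts to zero preserves both constraints and the diagonal.

(e) By (c) and $X\succeq0$, the rows outside $\bigcup_jV_j^+$ vanish. Now apply (d) to the partition into clusters and stray singletons. Weights between clusters are negative, so the corresponding entries vanish.
\end{proof}

\section{Recovery under a Deterministic Condition}

\subsection{Theoretical Guarantees}

\begin{as}\label{ours}
For each $j\in[k]$, the cluster $V_j$ is non-empty and there is a positive vector $q$ indexed by $V_j$ such that
\[
\rho_j:=\max_{i\in V_j}\ \frac{\sum_{l\in V_j}|W_{il}-q_iq_l|\,q_l^{1/3}}{q_i\sum_{l\in V_j}q_l^{4/3}}<\frac12 .
\]
\end{as}

\begin{theorem}\label{det}
Let $W$ be generated by the NFM and satisfy Assumption \ref{ours}. Then (\ref{pnd}) has a unique optimal solution $X^*$. Each block $X^*(V_j,V_j)$ has rank one, and $X^*_{il}>0$ if and only if $i$ and $l$ lie in a common cluster.
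\end{theorem}

This contains \cite[Theorem 4.1]{MV}. Indeed, by (A1), (A3) and the Cauchy--Schwarz inequality,
\[
\sum_l|W_{il}-q_iq_l|\,q_l^{1/3}=q_i^{7/3}+\sum_l|N_{il}|\,q_l^{1/3}\le\frac{2}{45}\,q_iQ,
\]
so $\rho_j\le2/45$. Condition (A2) is not needed. The first example below shows that dropping it admits new kinds of clusters. The second shows that the constant $1/2$ cannot be increased.

\begin{example}
Let $k=5$. Consider the six feature vectors whose first coordinate is $a$ and which have two further coordinates equal to $(1-a)/2$. Let $V_1$ consist of $m$ copies of each. At $a=1/\sqrt2$, the weights from one type to the six types are $w',w,w,w,w,0$, where $w\approx0.0858$ and $w'\approx0.1720$. The vector $q=\sqrt w\,e$ gives $\rho_1=w'/(6w)+O(1/m)$, which is less than $0.34$ for large $m$. So $\rho_1<1/2$ also for $a$ slightly below $1/\sqrt2$. For such $a$ every node of the cluster touches a negative edge, so (A2) fails.
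\end{example}

\begin{example}
Let $k=3$ and $1/2<a<1/\sqrt2$. Take $m$ copies of each of
\[
(a,1-a,0),\qquad(a,0,1-a),\qquad(0.1,0.8,0.1),\qquad(0.1,0.1,0.8).
\]
Constant vectors $q$ give $\rho_2=\rho_3=1/m$. Cluster $V_1$ has two halves. The weight inside each half is $w=g(a^2+(1-a)^2)>0$, and the weight between them is $g(a^2)<0$. The vector $q=\sqrt w\,e$ gives
\[
\rho_1=\frac12+\frac1{2m}+\frac{|g(a^2)|}{2w},
\]
which tends to $1/2$ as $m\to\infty$ and $a\to1/\sqrt2$. By Lemma \ref{opt}(d), applied to the four types, every optimal solution vanishes between the two halves. So Theorem \ref{det} is false with any constant larger than $1/2$.
\end{example}

\subsection{Proofs}

After a change of variables, the theorem reduces to the following lemma.

\begin{lemma}\label{fixed}
Let $\pi\in\mathbb R^m$ be a positive probability vector. Let $P$ be a real $m\times m$ matrix with $\pi_iP_{il}=\pi_lP_{li}$ and $\sum_l|P_{il}|<1$ for all $i,l$. Then there is a positive vector $t$ such that
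\[
t^{\circ3}=2(\pi\cdot t)\,e+Pt
\]
and the symmetric matrix $B=\Diag(\pi)\bigl(\Diag(t^{\circ2})-P\bigr)$ is positive definite.
\end{lemma}

\begin{proof}
\emph{Step 1: a fixed point.} Put $\sigma(t)=\max(1,\pi\cdot t)$. For $t\in[0,\sqrt3]^m$, the entries of $2\sigma(t)e+Pt$ lie in $[2-\sqrt3,\,3\sqrt3]$. Hence $t\mapsto(2\sigma(t)e+Pt)^{\circ1/3}$ is a continuous map of this cube into itself. By Brouwer's theorem it has a fixed point $t$, which is positive. Write $\sigma=\sigma(t)$.

We claim that $\sigma=\pi\cdot t$. Since $\sigma\ge1$ and $\sum_l|P_{il}|\le1$,
\[
1-t_i^3\le\sum_l|P_{il}|t_l-1\le\sum_l|P_{il}|(t_l-1)_+ .
\]
The right side is non-negative and $(1-t_i)_+\le(1-t_i^3)_+$, so the right side also bounds $(1-t_i)_+$. Multiply by $\pi_i$, sum over $i$, and use $\pi_i|P_{il}|=\pi_l|P_{li}|$. This gives
\[
\sum_i\pi_i(1-t_i)_+\le\sum_l\pi_l(t_l-1)_+,
\]
that is, $\pi\cdot t\ge1$. So $t$ solves the required equation.

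\emph{Step 2: all $t_i$ lie in $J=[3/4,\sqrt3]$.} Let $T=\max_it_i$. Then $t_i^3\ge2\sigma-T$ and $2\sigma\ge\max(2,T^3-T)$. If $T\le1.55$, then $t_i^3\ge2-T\ge0.45$. Otherwise $t_i^3\ge T(T^2-2)>0.45$. Finally, $(3/4)^3<0.45$.

\emph{Step 3: weighted diagonal dominance.} Let $\psi(x)=(2-x)(1+x)$. On $J$ this function is positive, concave and decreasing. It satisfies the identity
\begin{equation}\label{identity}
x^2\psi(x)-\psi(2-x^3)=x^2(x-1)^2(x^2+2x+2)\ge0 .
\end{equation}
We show that, for every $i$,
\begin{equation}\label{dd}
\sum_l|P_{il}|\,\psi(t_l)<t_i^2\psi(t_i).
\end{equation}
Put $p=\sum_l|P_{il}|<1$ and $\mu=\sum_l|P_{il}|t_l+(1-p)$. Then $\mu\in J$ and $\mu\ge2\sigma-t_i^3\ge2-t_i^3$. By concavity,
\[
\sum_l|P_{il}|\,\psi(t_l)<\sum_l|P_{il}|\,\psi(t_l)+(1-p)\psi(1)\le\psi(\mu).
\]
It remains to check that $\psi(\mu)\le t_i^2\psi(t_i)$.

If $t_i^3\le5/4$, then $3/4\le2-t_i^3\le\mu$. So $\psi(\mu)\le\psi(2-t_i^3)\le t_i^2\psi(t_i)$ by (\ref{identity}).

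Otherwise $t_i\in[(5/4)^{1/3},\sqrt3]$. On this interval $x^2\psi(x)$ is log-concave, so its minimum is at an endpoint. At the left endpoint it is at least $\psi(3/4)$, by (\ref{identity}). At the right endpoint it equals $3(\sqrt3-1)>35/16=\psi(3/4)$. Hence $t_i^2\psi(t_i)\ge\psi(3/4)\ge\psi(\mu)$. This proves (\ref{dd}).

Let $\Psi=\Diag(\psi(t_1),\dots,\psi(t_m))$. By (\ref{dd}), the symmetric matrix $\Psi B\Psi$ has a positive diagonal and is strictly diagonally dominant. So it is positive definite, and hence so is $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
By Lemma \ref{opt}(e), scaled solutions vanish outside the cluster blocks. On such matrices $F$ is a sum of independent terms, one per block. So we fix a cluster, write $W$ for its block, and show that its scaled solution is unique, positive and of rank one.

Put $M=W-qq^T$, $Q=\sum_lq_l^{4/3}$, and
\[
\pi_i=\frac{q_i^{4/3}}{Q},\qquad P_{il}=\frac{2M_{il}\,q_l^{1/3}}{Qq_i}.
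\]
Then $\pi_iP_{il}=2q_i^{1/3}M_{il}q_l^{1/3}/Q^2$ is symmetric in $i$ and $l$, and $\sum_l|P_{il}|\le2\rho_j<1$. Take $t$ and $B$ from Lemma \ref{fixed}, and set $r_i=\sqrt{Q/2}\,q_i^{1/3}t_i>0$. Then
\[
(Wr)_i=(Q/2)^{3/2}q_i\bigl(2\pi\cdot t+(Pt)_i\bigr)=r_i^3 .
\]
In particular $W$ has a positive entry, so scaled solutions correspond to optimal solutions of (\ref{pnd}).

The matrix $A=\Diag(r^{\circ2})-M$ satisfies $\Diag(q^{\circ1/3})\,A\,\Diag(q^{\circ1/3})=(Q^2/2)B$, so it is positive definite. Therefore
\[
Z=\Diag(r^{\circ2})-W=A-qq^T
\]
is positive definite on the hyperplane $q^\perp$, and has at most one non-positive eigenvalue. Since $Zr=0$, we conclude that $Z\succeq0$ and that its kernel is spanned by $r$. Finally,
\[
F(X)=\tfrac12\norm{r^{\circ2}}^2-\langle Z,X\rangle-\tfrac12\norm{\diag(X)-r^{\circ2}}^2 .
\]
For $X\succeq0$ both subtracted terms are non-negative. They vanish together exactly when $X=rr^T$, and this matrix is feasible.
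\end{proof}

\section{Recovery under Dirichlet Features}

In this section the features follow the Dirichlet distribution with a fixed positive parameter $\alpha\in\mathbb R^k$. We take $k\ge3$, since for $k=2$ no cluster contains a negative edge. We analyze the following algorithm, whose rounding step is a form of single linkage (compare \cite{JS}). With $s=0$ it has no parameter.

\begin{algorithm}[h]
\caption{\texttt{support-components}}\label{alg}
\textbf{Input:} Weight matrix $W$, threshold $s\ge0$\\
\textbf{Output:} Disjoint sets of nodes
\begin{algorithmic}[1]
\STATE Compute any optimal solution $X^*$ of (\ref{pnd}).
\STATE Join distinct nodes $i$ and $l$ whenever $X^*_{il}>s$.
\STATE Return the connected components that have at least two nodes.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

Each statement below holds simultaneously for all optimal solutions.

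\begin{theorem}\label{comp}
For every $\alpha$, w.h.p.\ Algorithm \ref{alg} with $s=0$ returns exactly the $k$ sets $V_1^+,\dots,V_k^+$, and $V_j^{strong}\subseteq V_j^+\subseteq V_j$ for each $j\in[k]$.
\end{theorem}

The support of an optimal solution cannot cover more than this, since by Lemma \ref{opt}(e) the rows of all other nodes vanish. The last conjecture in \cite[Section 4.1]{MV} asks for $k$ disjoint sets containing the respective strong nodes, with probability not tending to $0$. Theorem \ref{comp} gives this for the same SDP with probability tending to $1$. The rounding differs: \cite{MV} searches for a threshold that turns a submatrix of $X^*$ into a cluster matrix, and we make no claim about that procedure.

The next theorem counts the nodes that are missed. Put $\beta_j=\sum_{m\ne j}\alpha_m$.

\begin{theorem}\label{threshold}
The quantity $|V_j\setminus V_j^+|/n^{1-1/\beta_j}$ is bounded in probability. If $\beta_j>1$, it is also bounded away from zero in probability. Consequently, the probability that Algorithm \ref{alg} with $s=0$ returns exactly $V_1,\dots,V_k$ tends to $1$ if $\max_j\beta_j<1$, and to $0$ if $\max_j\beta_j>1$.
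\end{theorem}

Conjecture 3.2 of \cite{MV} says that, under Dirichlet features, the probability of exact recovery tends to $0$ for every algorithm. Theorem \ref{threshold} disproves it. The conjecture fails already for the parameters $k=3$ and $\alpha=0.3e$ of their experiments, where $\beta_j=0.6$. The negative half of the theorem concerns only Algorithm \ref{alg}.

Our proof shows that the sets $V_j^+$ are also components of the graph of positive edges, so on an exact NFM instance they can be found without an SDP. That shortcut breaks as soon as one edge between clusters becomes positive. The SDP tolerates far more. Call a symmetric matrix $\tilde W$ with zero diagonal an \emph{$\varepsilon$-perturbation} of $W$ if $\sum_l|\tilde W_{il}-W_{il}|\le\varepsilon n$ for every $i$.

\begin{theorem}\label{robust}
For every $\alpha$ there are constants $\varepsilon,\tau>0$ such that w.h.p.\ the following holds for all $\varepsilon$-perturbations $\tilde W$. When Algorithm \ref{alg} is run on $\tilde W$ with $s=\tau/\sqrt n$, each returned set lies inside one cluster, and each $V_j^{strong}$ lies inside one returned set.
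\end{theorem}

Here the threshold depends on $\alpha$, and we do not exclude further returned sets that contain no strong node.

Our last result explains why we pass to connected components. The conclusion of \cite[Theorem 4.1]{MV} and of Theorem \ref{det} is false on large Dirichlet instances, so no weakening of their hypotheses could cover this case.

\begin{theorem}\label{zeros}
For every $\alpha$, w.h.p.\ every optimal solution of (\ref{pnd}) has a zero entry in each block $X^*(V_j,V_j)$.
\end{theorem}

\subsection{Proofs}

It suffices to treat cluster $1$. Every non-empty relatively open subset of $\Delta^{k-1}$ has positive probability, so w.h.p.\ it contains a constant fraction of the features. Let $h$ be the node with the largest first coordinate, and put $\delta=1-\theta^h_1$. Then $\delta\to0$ in probability.

For $m\ge2$ put $c_m(x)=1-x_1-x_m$. We say that $x$ \emph{dominates} $y$ if $c_m(x)\le c_m(y)$ for all $m\ge2$. This implies $x_1\ge y_1$, because $\sum_{m\ge2}c_m(x)=(k-2)(1-x_1)$. Every $z\in C_1$ can be written as $z=(2z_1-1)e_1+\sum_{m\ge2}z_m(e_1+e_m)$. Hence
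\begin{equation}\label{mono}
x\text{ dominates }y\quad\Longrightarrow\quad x\cdot z\ge y\cdot z\ \text{ for all }z\in C_1 .
\end{equation}
We call $y\in C_1$ \emph{firm} if $\norm y^2>1/2$. All points with $y_1\ge1/\sqrt2$ are firm. We apply both terms to nodes through their features.

\begin{lemma}\label{dom}
Let $X$ be a scaled solution for $W$. If a node $u$ dominates a firm node $i\ne u$, then $u$ is firm, $W_{ui}>0$ and $X_{ui}>0$.
\end{lemma}

\begin{proof}
We have $u\in V_1$, and (\ref{mono}) gives $\norm{\theta^u}^2\ge\theta^u\cdot\theta^i\ge\norm{\theta^i}^2>1/2$. So $u$ is firm and $W_{ui}>0$. By Lemma \ref{opt}(c), $d_i>0$. If $X_{ui}=0$, then Lemma \ref{opt}(a),(e) and (\ref{mono}) give
\[
0\ge(WX)_{ui}\ge\sum_{l\in V_1\setminus\{u,i\}}W_{ul}X_{li}\ge\sum_{l\in V_1\setminus\{u,i\}}W_{il}X_{li}=d_i^2>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
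Fix $\eta\in(0,1/8)$ and put $\gamma=\eta^2/4$. We first choose two auxiliary nodes for each $m\ge2$.

W.h.p.\ $\delta<\gamma$, and there is a node $z_m$ whose feature vector $x$ satisfies
\[
\eta/2<x_1-1/2<3\eta/4,\qquad\gamma<c_m(x)<2\gamma .
\]
This node is firm, because
\[
\norm x^2\ge x_1^2+(1-x_1-c_m(x))^2\ge\tfrac12+2(x_1-\tfrac12)^2-c_m(x)>\tfrac12 .
\]
For $p\notin\{1,m\}$ it also satisfies $x_1+x_p\le x_1+c_m(x)<1/2+\eta$.

Next, let $h_m$ minimize $c_m(\theta^i)$ among the nodes with $\theta^i_1>\theta^i_m$. Under the Dirichlet distribution, the ratio $R_m=\theta_1/(\theta_1+\theta_m)$ has the $\mathrm{Beta}(\alpha_1,\alpha_m)$ law and is independent of $c_m(\theta)$. So the ratio at $h_m$ has the law of $R_m$ conditioned on $R_m>1/2$. Also $c_m(\theta^{h_m})\to0$ in probability. Thus the event
\begin{equation}\label{hm}
\theta^{h_m}_1>1/2+2\eta\quad\text{for all }m\ge2
\end{equation}
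fails with probability at most $f(\eta)+o(1)$, where
\[
f(\eta)=\sum_{m\ge2}\Pr\bigl(R_m\le1/2+2\eta\mid R_m>1/2\bigr).
\]

Assume all these events, and let $X$ be a scaled solution. We show that every node $i\in V_1^+$ is connected to $h$ through positive entries of $X$. Write $y=\theta^i$.

\emph{Case 1: $i$ is firm and $c_m(y)\ge\gamma$ for all $m$.} Since $c_m(\theta^h)\le\delta<\gamma$, the node $h$ dominates $i$. So $i=h$ or Lemma \ref{dom} applies. This case covers each $z_m$, whose other values $c_p$ exceed $1/2-\eta$.

\emph{Case 2: $y_1>1/2+\eta$ and $c_m(y)<\gamma$ for some $m$.} Then $i$ dominates $z_m$. The inequality for $c_m$ is immediate, and for $p\notin\{1,m\}$ we have $y_1+y_p>1/2+\eta$. So Lemma \ref{dom} joins $i$ to $z_m$, and Case 1 joins $z_m$ to $h$.

\emph{Case 3: $i$ is firm and $y_1\le1/2+\eta$.} Let $y_m$ be the largest of $y_2,\dots,y_k$. Then
\[
\tfrac12<\norm y^2\le y_1^2+y_m(1-y_1)\le\tfrac12+2\eta^2-c_m(y)(1-y_1).
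\]
Since $1-y_1\ge1/4$, we get $c_m(y)<8\eta^2<\eta$. Hence $y_1+y_p<1/2+2\eta$ for $p\notin\{1,m\}$. By (\ref{hm}) and the minimality of $c_m(\theta^{h_m})$, the node $h_m$ dominates $i$ and differs from it. By Lemma \ref{dom}, $h_m$ is firm and joined to $i$. By (\ref{hm}), $h_m$ falls under Case 1 or Case 2.

\emph{Case 4: $i$ is not firm.} Since $(WX)_{ii}=d_i^2>0$, some $l\in V_1$ has $W_{il}>0$ and $X_{il}>0$. Then $\norm{\theta^i}\norm{\theta^l}\ge\theta^i\cdot\theta^l>1/2$, so $l$ is firm. The first three cases cover all firm nodes.

Since $f(\eta)\to0$ as $\eta\to0$, the set $V_1^+$ is connected w.h.p. Next, when $\delta\le1/2$, every node $i\ne h$ satisfies
\begin{equation}\label{strip}
\theta^i_1>1/2+\delta\quad\Longrightarrow\quad\theta^i\cdot\theta^h>(1/2+\delta)(1-\delta)\ge1/2 .
\end{equation}
So w.h.p.\ $V_1^+$ contains $h$ and all other strong nodes, of which there are many. By Lemma \ref{opt}(e), the sets $V_j^+$ are exactly the components with at least two nodes.
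\end{proof}

For the next proof, note that if $y\in C_1$ and $y_m\le3/8$ for all $m\ge2$, then every $x\in\Delta^{k-1}$ satisfies
\begin{equation}\label{flat}
y\cdot x\le y_1x_1+\tfrac38(1-x_1)\le y_1-\tfrac18(1-x_1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{threshold}]
Put $a_n=n^{-1/\beta_1}$. The coordinate $\theta_1$ has the $\mathrm{Beta}(\alpha_1,\beta_1)$ law, so $\Pr(\theta_1\ge1-x)=\Theta(x^{\beta_1})$ as $x\to0$. Hence $a_n/L\le\delta\le La_n$ with limiting probability as close to $1$ as desired, if the constant $L$ is large.

On this event, by (\ref{strip}), w.h.p.\ all nodes of $V_1\setminus V_1^+$ satisfy $1/2<\theta^i_1\le1/2+La_n$. The expected number of nodes in this strip is $O(na_n)$. Markov's inequality gives the upper bound.

On the same event, (\ref{flat}) shows that a node has no positive edge if its feature vector lies in
\[
\{y:\ 1/2<y_1\le1/2+a_n/(8L),\ \ y_m\le3/8\text{ for all }m\ge2\}.
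\]
The Dirichlet density is bounded below near $(\frac12,\frac1{2k-2},\dots,\frac1{2k-2})$, and $\frac1{2k-2}<\frac38$. So this set has probability $\Omega(a_n)$. If $\beta_1>1$, then $na_n\to\infty$, and w.h.p.\ the set contains $\Omega(na_n)$ features.

The last assertion now follows from Theorem \ref{comp}, because $|V_j\setminus V_j^+|$ is an integer.
\end{proof}

We turn to perturbations. Put $b_l=\log(1/\min_m\theta^l_m)$. For every $x\in\Delta^{k-1}$ we have $e^{-b_l}\le x\cdot\theta^l\le1-e^{-b_l}$, and so $|W_{il}|\le b_l$. The $b_l$ are independent, identically distributed and integrable. Let $\Lambda=\mathbb Eb_1+2$. W.h.p., each row of $W$, and of every $\varepsilon$-perturbation $\tilde W$ with $\varepsilon\le1$, has $\ell_1$-norm at most $\Lambda n$. A scaled solution $X$ for $\tilde W$ then satisfies $d_i^2=(\tilde WX)_{ii}\le\Lambda n\max_ld_l$. Therefore
\begin{equation}\label{upper}
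0\le X_{il}\le\max_ud_u\le\Lambda n\qquad\text{for all }i,l.
\end{equation}
Clusters and cross pairs continue to refer to the true features.

\begin{lemma}\label{sep}
For every $\kappa>0$ there is $\varepsilon\in(0,1]$ such that, w.h.p., every scaled solution $X$ for every $\varepsilon$-perturbation satisfies $X_{ii'}\le\kappa n$ for all cross pairs $(i,i')$.
\end{lemma}

\begin{proof}
We first show that nearby features have nearby vectors. Let $t\in(0,1)$, and suppose $\norm{\theta^i-\theta^l}\le2t$. On $[e^{-b_u},1-e^{-b_u}]$ we have $g'\le2e^{b_u}$. Hence
\[
\sum_u|W_{iu}-W_{lu}|\le\sum_u\min(2b_u,4te^{b_u})+2\max_ub_u ,
\]
where the last term accounts for $u\in\{i,l\}$. Put $\omega(t)=\mathbb E\min(2b_1,4te^{b_1})$. This tends to $0$ with $t$, by dominated convergence. By integrability, $\max_ub_u/n\to0$ in probability. So w.h.p.\ the right side above is at most $2\omega(t)n$. Projections onto convex sets are non-expansive, so Lemma \ref{opt}(b) and (\ref{upper}) give
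\[
\norm{d_iv_i-d_lv_l}\le2(\omega(t)+\varepsilon)\,n\sqrt{\Lambda n}.
\]
Since $d_i=\norm{v_i}^2$, we also have
\[
(d_iv_i-d_lv_l)\cdot(v_i-v_l)=\tfrac12(d_i+d_l)\norm{v_i-v_l}^2+\tfrac12(d_i-d_l)^2\ge\tfrac14\norm{v_i-v_l}^4 .
\]
Thus $\norm{v_i-v_l}^3\le8(\omega(t)+\varepsilon)\sqrt\Lambda\,n^{3/2}$. We can therefore fix $t$ such that, for all small $\varepsilon$,
\begin{equation}\label{cont}
\norm{\theta^i-\theta^l}\le2t\quad\Longrightarrow\quad\norm{v_i-v_l}\le\frac{\kappa\sqrt n}{4\sqrt\Lambda}.
\end{equation}
By a finite covering argument, there is $p>0$ such that w.h.p.\ every ball of radius $t/24$ centered in the simplex contains at least $pn$ features.

Now suppose that $X_{ii'}>\kappa n$ for a cross pair. Put $x=(1-t)\theta^i+te/k$ and $x'=(1-t)\theta^{i'}+te/k$. Since $k\ge3$, we have $\min(x_j,x'_j)\le1/2-t/6$ for every $j$, and
\[
x\cdot x'=(1-t)^2\,\theta^i\cdot\theta^{i'}+(2t-t^2)/k\le1/2-t/6 .
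\]
Let $l\ne l'$ have features within $t/24$ of $x$ and $x'$ respectively. Then $(l,l')$ is a cross pair, and $W_{ll'}\le g(1/2-t/12)\le-t/3$. These features are within $2t$ of $\theta^i$ and $\theta^{i'}$ respectively. So (\ref{upper}) and (\ref{cont}) give $X_{ll'}\ge X_{ii'}-\kappa n/2>\kappa n/2$.

All cross pairs have non-positive weight in $W$. Summing over ordered cross pairs, we obtain
\[
pn(pn-1)\,\frac{t\kappa n}{6}\le\sum(-W_{ll'})X_{ll'}\le\sum(\tilde W_{ll'}-W_{ll'})X_{ll'}\le\varepsilon\Lambda n^3 .
\]
The middle inequality is Lemma \ref{opt}(d) for $\tilde W$. For $\varepsilon<p^2t\kappa/(6\Lambda)$ and large $n$, this is a contradiction.
\end{proof}

\begin{lemma}\label{link}
There are constants $c_0,\varepsilon>0$ and a finite family $\mathcal O$ of relatively open subsets of $C_1$, each containing $e_1$ and together covering $\{x\in\Delta^{k-1}:x_1\ge1/\sqrt2\}$, with the following property. W.h.p., every scaled solution $X$ for every $\varepsilon$-perturbation satisfies:
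\begin{itemize}
\item[(i)] $\norm{\diag(X)}\ge c_0n^{3/2}$;
\item[(ii)] for each $O\in\mathcal O$ there is $z\in V_1$ such that $X_{uz}\ge c_0n$ whenever $\theta^u\in O$.
\end{itemize}
\end{lemma}

\begin{proof}
By compactness, it suffices to construct one set $O$, with its own constants, around a given point $x$ with $x_1\ge1/\sqrt2$.

Move a little mass from the first coordinate of $x$ to all the others, in equal parts. This gives a firm point $x'$ with $c_m(x')>c_m(x)\ge c_m(e_1)$ for all $m\ge2$. So there are disjoint relatively open sets $O\supseteq\{x,e_1\}$ and $O'\ni x'$ in $C_1$, and a constant $w>0$, with two properties. Every point of $O$ dominates every point of $O'$, and $g(y\cdot y')\ge w$ for all $y,y'\in O'$.

Let $I$ be the set of nodes with features in $O'$. W.h.p.\ $|I|\ge pn$ for a constant $p>0$. Put $a=pw/2$ and require $\varepsilon\le a/2$. Apply Lemma \ref{opt}(c) for $\tilde W$ to the indicator vector of $I$. For large $n$ it gives
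\[
\frac1{|I|}\sum_{i\in I}d_i\ge(|I|-1)w-\varepsilon n\ge an .
\]
So $\norm d\ge a\sqrt p\,n^{3/2}$, which is (i). Also, some $z\in I$ has $d_z\ge an$.

Take $\kappa=a^2/(8\Lambda)$, and let $\varepsilon\le\kappa$ be small enough for Lemma \ref{sep}. For $\theta^u\in O$, consider the sum $\sum_l(W_{ul}-W_{zl})X_{lz}$. Its terms with $l\in V_1\setminus\{u,z\}$ are non-negative by (\ref{mono}). The term $l=z$ is $W_{uz}d_z\ge0$, and the term $l=u$ is $-W_{uz}X_{uz}$. The terms with $l\notin V_1$ add up to at least $-2\Lambda\kappa n^2$, by Lemma \ref{sep}. Replacing $W$ by $\tilde W$ changes the sum by at most $2\varepsilon\Lambda n^2$. Hence, by Lemma \ref{opt}(a),
\[
d_uX_{uz}\ge(\tilde WX)_{uz}\ge d_z^2-W_{uz}X_{uz}-2\Lambda(\kappa+\varepsilon)n^2\ge\tfrac12a^2n^2-W_{uz}X_{uz}.
\]
Since $d_u+W_{uz}\le2\Lambda n$, we get $X_{uz}\ge a^2n/(4\Lambda)$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
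Take $c_0$ and $\varepsilon$ for which Lemma \ref{link} holds in all clusters, and put $\tau=c_0/(2\Lambda)$. Decrease $\varepsilon$ so that Lemma \ref{sep} holds with $\kappa=c_0\tau$. By Lemma \ref{link}(i) and Lemma \ref{opt}(c), $\tilde W$ has a positive entry. So every optimal solution has the form $X^*=X/\lambda$ with $X$ a scaled solution, and $c_0n^{3/2}\le\lambda\le\Lambda n^{3/2}$.

Cross pairs satisfy $X^*_{il}\le\kappa n/\lambda\le\tau/\sqrt n$, so they are never joined. The entries in Lemma \ref{link}(ii) satisfy $X^*_{uz}\ge2\tau/\sqrt n$. W.h.p.\ $\theta^h$ lies in every $O\in\mathcal O$. Then every strong node of $V_1$ has a common neighbor with $h$, and so lies in the component of $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zeros}]
Apply Lemma \ref{link} with $\tilde W=W$. Choose $O\in\mathcal O$ containing a point with first coordinate $0.8$. W.h.p.\ at least $pn$ nodes $u$ have $\theta^u\in O$ and $\theta^u_1<0.9$, where $p>0$ is a constant. Fix $\xi\in(0,1/160)$ with $\Lambda\,g(1/2+\xi)<pc_0/40$. W.h.p.\ some node $i$ has $1/2<\theta^i_1<1/2+\xi$ and $\theta^i_m<3/8$ for all $m\ge2$.

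By (\ref{flat}), every weight at $i$ is at most $g(1/2+\xi)$. For the nodes $u\ne i$ just described, (\ref{flat}) gives $W_{iu}\le g(1/2-1/160)\le-1/40$. Let $X$ be a scaled solution, and let $z$ be the node from Lemma \ref{link}(ii). For large $n$,
\[
(WX)_{iz}\le\Lambda\,g(1/2+\xi)\,n^2-(pn-1)\,c_0n/40<0 .
\]
If all entries of $X(V_1,V_1)$ were positive, then Lemma \ref{opt}(e) and the equality case of Lemma \ref{opt}(a) would give $(WX)_{iz}=d_iX_{iz}>0$. So the block has a zero entry.
\end{proof}

\section{Conclusions}

The program (\ref{pnd}) has a unique solution, supported exactly on the clusters, whenever each cluster deviates from rank one by less than $1/2$ in every row. No larger constant works. On large Dirichlet instances the solution has zeros inside the clusters, but its support still connects every node that has a positive edge to the rest of its component. This recovers the strong nodes for every $\alpha$, and the whole clusters when $\max_j\beta_j<1$.

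We have not determined the probability of exact recovery when $\max_j\beta_j=1$, nor what other algorithms can achieve when $\max_j\beta_j>1$. It would also be useful to choose the threshold in Theorem \ref{robust} from the data.

\end{document}
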